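# THE EXACT LIMIT OF VARIANCE ESTIMATION IN MODERATELY SPARSE LINEAR REGRESSION VIA LATTICE DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear model has many non-zero coefficients, the residuals underestimate the error variance, and several methods try to add the missing part back. We determine how far this can succeed for fixed designs. Suppose that $s\log(p/s)/n\to R$ and that $p/n\to\infty$, however slowly. For every $R>1.275$, the minimax mean squared relative error on the worst design converges to $\tanh^2R$. A constant multiple of the best-subset residual sum of squares attains this value. Variances whose ratio is below $e^{2R}$ can be indistinguishable, and a larger ratio is always detectable. Consistency already fails for $R>0.524$. It also fails when $s/n$ is an arbitrarily small constant and $p/n$ is a large constant. Finally, for a typical Gaussian design with $p/n\to\gamma>1$, consistency conditional on the design fails at a ratio $s/n$ strictly below one. The lower bounds use projected lattices and a band-limited prior on the part of the signal that the design does not see.

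2020 *Mathematics Subject Classification.* Primary: 62J05, 62C20; Secondary: 11H31.

*Key words and phrases.* Variance estimation, high-dimensional regression, fixed design, minimax risk, lattice.

## 1. Introduction

We work with the fixed-design model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X\in\mathbb R^{n\times p}$ has columns of squared length $n$ and $\beta$ has at most $s$ non-zero elements. The difficulty of estimating $\sigma^2$ is measured by
$$\mathcal R(X,s)=\inf_{\widehat\sigma^2}\ \sup_{\|\beta\|_0\le s,\ \sigma>0}\mathrm E\Big(\frac{\widehat\sigma^2}{\sigma^2}-1\Big)^2,\qquad \mathcal R^*(n,p,s)=\sup_X\mathcal R(X,s).$$
Rescaling columns does not change $\mathcal R(X,s)$, and adding columns cannot decrease it.

Limits on variance estimation carry over to two other tasks.

- (Confidence intervals). An interval for $\sigma^2$ that is valid given $X$ must cover all variances that the data cannot tell apart.
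- (Signal detection). If a sparse signal can imitate extra noise, then no test of $\beta=0$ with unknown variance has power against it.

### 1.1. Literature review

Fan, Guo and Hao [4] explained how spurious correlations bias residual-based estimators downward. The scaled lasso [19], the natural and organic lassos [24], and the natural adaptive elastic-net (NAEN) of Wang, Kong, Zhuang and Wang [22] estimate $\sigma^2$ through penalized least squares. The NAEN is aimed at models with many non-zero coefficients, where its penalty terms are meant to make up for the bias of the residuals. Its error bounds do not tend to zero once $s\log p$ is of order $n$.

Consistency can survive at that sparsity. For orthogonal designs, the optimal error at $s\asymp n$ is of order $1/\log n$ [1, 9]. For Gaussian random designs with known covariance and bounded signal-to-noise ratio (SNR), Dicker's estimator is consistent without any sparsity when $p=o(n^2)$ [3, 21].

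The closest impossibility results concern Gaussian designs with much larger $p$. Verzelen [20] showed that the variance cannot be estimated when $s\log(p/s)\gg n$ and $s$ is at most a small power of $p$. Reeves, Xu and Zadik [15] identified the detection threshold $2s\log(p/s)\approx n\log(1+\mathrm{SNR})$ when $s\le p^{1/2-c}$ and the SNR is large. These arguments use priors independent of the Gaussian design. By Dicker's result, such priors cannot prove inconsistency at bounded SNR when $p=o(n^2)$.

### 1.2. Challenge and motivation

The question behind [22] is whether the part of the variance lost in the residuals can be recovered when $s\log(p/s)\asymp n$ and $p$ is not much larger than $n$. The next example shows why the standard lower-bound method does not answer it.

**Example 1.1.** Split the observations into $s$ blocks. Give each block $p/s$ random columns supported on it, and let $\beta$ select one column per block. Soft covering [7] makes each block of $y$ look like pure noise, up to a total variation error $(p/s)^{-c}$. The resulting bound for $y$ is $s(p/s)^{-c}$, which is useless when $p=n^{1+o(1)}$. If $p/n$ is bounded, each block has an error of constant size. These local errors have to be removed altogether.

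We remove them by a lattice construction. The main result, Theorem 3.8, states that
$$\mathcal R^*(n,p,s)\longrightarrow\tanh^2R\qquad\text{if }\ \frac{s\log(p/s)}{n}\to R>R_0\approx1.275,$$
with no condition on how fast $p/n$ diverges. Thus, in the worst case, no correction of the residuals improves on multiplying the best-subset residual sum of squares by a constant. For smaller $R$ we obtain bounds but not the exact limit. Theorem 3.11 gives an impossibility result for ordinary Gaussian designs, including the autoregressive designs with $p=2n$ of the kind simulated in [22].

Several ingredients come from elsewhere. Smoothing a lattice by Gaussian noise is central to [13, 10], and the Voronoi estimate below is Poltyrev's [14]. The second moment over subsets of blocks parallels random binning [23]. Projected lattices with a window are the model sets of [11], and confining a Fourier amplitude to a decoding region is a device from [16]. Selecting one column per block is familiar from superposition codes [8], and from the computational reduction of lattice problems to sparse regression in [6].

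Section 2 describes the estimator and the designs. Section 3 contains the results and their proofs, and Section 4 evaluates the limits numerically.

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi_N$ for the orthogonal projection onto a subspace $N$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. The Fourier transform is $\widehat f(u)=\int f(x)e^{-2\pi i\langle u,x\rangle}dx$. A vector $x\in\mathbb R^d=(\mathbb R^m)^B$ has blocks $x_1,\dots,x_B$, and $x_S$ collects the blocks in $S$. The dual of a lattice $\Lambda$ is $\Lambda^*$, and
$$\mathrm{Vor}(\Lambda)=\{x:\langle x,k\rangle<\|k\|^2/2\ \text{ for all }k\in\Lambda\setminus\{0\}\}.$$
The uniform probability on a torus is $U$. The letters $c,C$ denote positive constants that do not depend on $n$.

## 2. Rescaled best-subset estimator and lattice designs

Put $R_n=(s/n)\log(p/s)$ and define
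$$D_n=\frac1n\min_{\|b\|_0\le s}\|y-Xb\|^2,\qquad \widehat\sigma^2=(1+\tanh R_n)\,D_n.\tag{2}$$
Given $s$, this estimator has no tuning parameter. We make no claim that it can be computed in polynomial time.

The least favorable designs are built in two steps.

- Step 1. Split $\mathbb R^d=(\mathbb R^m)^B$ into orthogonal subspaces $H$ and $N$, and identify $H$ with $\mathbb R^n$. Choose a lattice $\Lambda_b\subset\mathbb R^m$ and a shift $t_b$ for each block.
- Step 2. List the short vectors of each $\Lambda_b+t_b$, placed in block $b$, together with the $d$ coordinate vectors. The columns of $X$ are their projections onto $H$, rescaled.

Let $\Gamma=\Lambda_1\times\cdots\times\Lambda_B$. For a typical $z\in\Gamma+t$, the vector $\Pi_Hz$ is a combination of about $B$ columns. The component $\Pi_Nz$ is never observed, so we are free to choose its distribution. We choose one that is close to Gaussian but whose Fourier transform vanishes at every short non-zero vector of $\Gamma^*$. The exact zeros remove the local errors of Example 1.1, and closeness to the Gaussian preserves the sharp constant.

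## 3. Theoretical properties

We use the following known facts, together with standard chi-square tail bounds and Anderson's inequality.

- (F1) A ball of radius $\sqrt{jx}$ in $\mathbb R^j$ has volume at most $(2\pi ex)^{j/2}$.
- (F2) $\mathrm E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathrm E_Qe^{\varphi}$. In particular, $P(A)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(A))$.
- (F3) If $\xi$ is a centered Gaussian vector and $f,g\ge0$ are even and log-concave, then $\mathrm Ef(\xi)g(\xi)\ge\mathrm Ef(\xi)\,\mathrm Eg(\xi)$ [17].
- (F4) If $\gamma=N(0,\nu I)$ and $\int|G|^2d\gamma=1$, then $\int|G|^2\log|G|^2d\gamma\le2\nu\int\|\nabla G\|^2d\gamma$ [5].
- (F5) A Haar-random lattice $\Lambda\subset\mathbb R^m$, $m\ge2$, of covolume $V$ satisfies $\mathrm E\sum_{x\in\Lambda\setminus\{0\}}f(x)=V^{-1}\int f$ for $f\ge0$ [18]. Its dual is Haar-random of covolume $1/V$.
- (F6) If $\Phi$ is $L$-Lipschitz on $SO(d)$ for the Frobenius norm, then $\Pr(|\Phi-\mathrm E\Phi|>x)\le2e^{-cdx^2/L^2}$ under Haar measure [12].
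- (F7) For an $i\times j$ standard Gaussian matrix with $i\ge j$, each of the bounds $s_{\max}\le\sqrt i+\sqrt j+x$ and $s_{\min}\ge\sqrt i-\sqrt j-x$ on its singular values fails with probability at most $e^{-x^2/2}$ [2].

**Assumption 3.1.** *As $n\to\infty$, we have $s\to\infty$, $p/s\to\infty$ and $R_n\to R\in(0,\infty)$.*

This implies $s/n\to0$ and $p/n\to\infty$, both arbitrarily slowly. We begin with the upper bound.

**Proposition 3.2.** *Under Assumption 3.1, for every $\epsilon>0$,*
$$\Pr\{e^{-2R}-\epsilon\le D_n/\sigma^2\le1+\epsilon\}\to1$$
*uniformly in $X$, in $s$-sparse $\beta$ and in $\sigma$. The maximal risk of (2) is at most $\tanh^2R+o(1)$.*

*Proof.* Take $\sigma=1$. The upper inequality follows from $D_n\le\|\varepsilon\|^2/n$.

Fix $0<x<e^{-2R}$ and a small $\eta>0$. On the shell $|\|\varepsilon\|^2/n-1|\le\eta$, the density of $\varepsilon$ is at most $(2\pi e)^{-n/2}e^{\eta n/2}$. Fix an $s$-dimensional subspace. The points $\varepsilon$ of the shell for which $X\beta+\varepsilon$ is within $\sqrt{xn}$ of this subspace lie in a product of two balls. One has dimension $s$ and radius $\sqrt{2n}$, and the other has dimension $n-s$ and radius $\sqrt{xn}$. By (F1), the product has volume at most $(2\pi ex)^{n/2}e^{o(n)}$.

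There are at most $(ep/s)^s=e^{Rn+o(n)}$ supports. Therefore
$$\Pr(D_n\le x)\le o(1)+\exp\{n(R+\tfrac12\log x+\tfrac12\eta+o(1))\},$$
which tends to zero for small $\eta$. Finally, $(1+\tanh R)e^{-2R}=1-\tanh R$, and $D_n^2\le\|\varepsilon\|^4/n^2$ is uniformly integrable. This gives the risk bound. □

For a prior $\pi$ on $\beta$, let $P_{X,\pi}$ be the law of $y$ when $\sigma=1$.

**Lemma 3.3.** *If $\pi$ is supported on $s$-sparse vectors and $\lambda>1$, then*
$$\mathcal R(X,s)\ge\Big(\frac{\lambda-1}{\lambda+1}\Big)^2\big\{1-\mathrm{TV}(P_{X,\pi},N(0,\lambda I_n))\big\}.$$

*Proof.* Jensen's inequality gives, for every real $x$,
$$\frac1{1+\lambda}(x-1)^2+\frac\lambda{1+\lambda}\Big(1-\frac x\lambda\Big)^2\ge\Big(\frac{\lambda-1}{\lambda+1}\Big)^2.$$
Put $x=\widehat\sigma^2(y)$ and integrate against the minimum of the two densities. □

The next lemma constructs the distribution of the unobserved component.

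**Lemma 3.4.** *Let $N\subset(\mathbb R^m)^B$ be a subspace, $\nu>0$, $\eta\in(0,1)$ and $\omega=1/(16\pi^2\nu)$. For each $b$, let $K_b\subset\mathbb R^m$ be open, bounded, symmetric and convex, and suppose that it contains the open ball of radius $r_b$. With $\xi\sim N(0,\omega\Pi_N)$, put*
$$q_b=\Pr\{\xi_b\in(1-\eta)K_b\},\qquad J=\omega\sum_b\frac{1-q_b}{q_b\,\eta^2r_b^2}.$$
*Then there is a probability density $W$ on $N$ such that*

*(i) $\widehat W\ge0$, and $\widehat W(u)=0$ unless $u_b\in2K_b$ for every $b$;*

*(ii) $\mathrm{KL}(W\|N(0,\nu\Pi_N))\le2J$;*

*(iii) $\int\|x\|^2W(x)\,dx\le2\nu(\dim N+4J)$.*

*Proof.* Let $\|\cdot\|_{K_b}$ be the norm whose open unit ball is $K_b$. Define
$$\chi_b(x)=\min\{1,(1-\|x\|_{K_b})_+/\eta\},\qquad F(\xi)=\prod_b\chi_b(\xi_b).$$
Each $\chi_b$ is even, log-concave and $1/(\eta r_b)$-Lipschitz. It equals one on $(1-\eta)K_b$ and zero outside $K_b$.

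Let $F_b$ be the product with its $b$-th factor omitted, and let $Z=\mathrm EF(\xi)^2$. By (F3), $\mathrm E[\mathbf 1\{\xi_b\in(1-\eta)K_b\}F_b^2]\ge q_b\mathrm EF_b^2$. Hence
$$Z\ge q_b\mathrm EF_b^2,\qquad \mathrm E[\mathbf 1\{\xi_b\notin(1-\eta)K_b\}F_b^2]\le(1-q_b)\mathrm EF_b^2.$$
Almost everywhere on $N$, we have $\|\nabla F\|^2\le\sum_b(\eta r_b)^{-2}\mathbf 1\{\xi_b\notin(1-\eta)K_b\}F_b^2$. It follows that
$$\omega\,\mathrm E\|\nabla F\|^2/Z\le J.\tag{3}$$

Let $\phi_\omega$ be the density of $N(0,\omega\Pi_N)$ on $N$. Set $\psi=F\sqrt{\phi_\omega/Z}$ and $W=|\widehat\psi|^2$. By Plancherel's theorem, $W$ is a density and $\widehat W(u)=\int\psi(\xi)\psi(\xi-u)\,d\xi$. This proves (i).

Expand $F/\sqrt Z=\sum_\iota c_\iota h_\iota(\xi/\sqrt\omega)$ in orthonormal Hermite polynomials. The Fourier transform sends $h_\iota(\cdot/\sqrt\omega)\sqrt{\phi_\omega}$ to $(-i)^{|\iota|}h_\iota(\cdot/\sqrt\nu)\sqrt{\phi_\nu}$. Thus $W=|G|^2\phi_\nu$, where
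$$\nu\int\|\nabla G\|^2\phi_\nu=\sum_\iota|\iota|c_\iota^2=\omega\,\mathrm E\|\nabla F\|^2/Z.$$
Now (3) and (F4) give (ii). Part (iii) follows from (F2) with $\varphi(x)=\|x\|^2/(4\nu)$. □

Exact zeros at low frequencies turn a crude density bound into a total variation bound.

**Lemma 3.5.** *Let $\mu$ be a probability on $\mathbb R^d/\Gamma$ with $\widehat\mu(k)=0$ for all $k\in\Gamma^*$ such that $0<\|k\|\le2r$. Suppose that $\mu=\mu_1+\mu_2$, where $\mu_1\ge0$ has a density of $L^2(U)$ norm at most $M$, and $\mu_2\ge0$ has mass $\epsilon$. Then, for $\alpha>0$,*
$$\mathrm{TV}(\mu*N(0,\alpha I_d),U)\le Me^{-2\pi^2\alpha r^2}+\epsilon+\sqrt\epsilon.$$

*Proof.* For a measurable set $A$, let $g=\mathbf 1_A*N(0,\alpha I_d)$, so that $0\le g\le1$. Let $g_0$ be the part of its Fourier series with $\|k\|\le r$. Both $g_0$ and $g_0^2$ have frequencies of norm at most $2r$. Therefore
$$\int g_0\,d\mu=U(A),\qquad\int g_0^2\,d\mu=\int g_0^2\,dU\le1.$$
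Also $\|g-g_0\|_{L^2(U)}\le e^{-2\pi^2\alpha r^2}$. The Cauchy–Schwarz inequality gives $|\int(g-g_0)\,d\mu_1|\le Me^{-2\pi^2\alpha r^2}$ and $|\int(g-g_0)\,d\mu_2|\le\epsilon+\sqrt\epsilon$. □

We also need a subspace that treats all sets of blocks alike.

**Lemma 3.6.** *Fix $\tau,\eta\in(0,1)$ and $v_1,v_2>0$. Let $m,B\to\infty$, $d=mB$ and $(d-n)/d\to\tau$. There is $c_1>0$ such that, for large $d$, some subspace $N$ of dimension $d-n$, with $H=N^\perp$, has the following properties.*

*(i) If $k$ has at most $c_1B$ non-zero blocks, then $(1-\eta)\tau\|k\|^2\le\|\Pi_Nk\|^2\le(1+\eta)\tau\|k\|^2$.*

*(ii) Let $\Omega=v_1\Pi_H+v_2\Pi_N$. For every set $S$ of blocks, the principal submatrix $\Omega_S$ satisfies $\log\det\Omega_S\ge(|S|/B)\log\det\Omega-\sqrt d$.*

*Proof.* Take $N$ uniformly at random. For each of the at most $2^B$ admissible block supports, take a $1/4$-net of its unit sphere with at most $9^{c_1d}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. By (F6), property (i) fails with probability at most $2^{B+1}9^{c_1d}e^{-c\eta^2\tau^2d}$. This tends to zero for small $c_1$, because $B=o(d)$.

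By exchangeability, the expected log-determinant of a principal submatrix depends only on its size $j$. Its increment in $j$ is the expected logarithm of the variance of one coordinate of $N(0,\Omega)$ given $j-1$ others. These increments are non-increasing, so $\mathrm E\log\det\Omega_S\ge(|S|/B)\log\det\Omega$. As a function of the rotation, $\log\det\Omega_S$ is $C\sqrt d$-Lipschitz. By (F6), property (ii) fails with probability at most $2^{B+1}e^{-cd}\to0$. □

We can now carry out the construction of Section 2.

**Proposition 3.7.** *Suppose that Assumption 3.1 holds. Fix $\nu\ge\delta>0$ and $\tau\in(0,1)$, and put*
$$v=\frac\delta{1+\delta},\qquad u=v^{1-\tau}\nu^\tau,\qquad w=(1-\tau)\delta+\tau\nu.$$
*If*
$$\tau\nu>\frac{e^2}4\,u\qquad\text{and}\qquad\log\frac wu<2(1-\tau)R,\tag{4}$$
*then there are designs $X$ and priors $\pi$ on $s$-sparse vectors such that $\mathrm{TV}(P_{X,\pi},N(0,(1+\delta)I_n))\to0$.*

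*Proof.* For $\alpha\in(0,v)$, write $v_\alpha=v-\alpha$, $\nu_\alpha=\nu-\alpha$ and $u_\alpha=v_\alpha^{1-\tau}\nu_\alpha^\tau$. By (4), we can fix $\alpha,\eta>0$ so small that
$$(1-\eta)^4\tau\nu_\alpha>(1+\eta)^2\frac{e^2}4u_\alpha,\qquad\log\frac{(1+\eta)^2w}{u_\alpha}<2(1-\tau)(1-\eta)R.\tag{5}$$
Set
$$B=\lfloor(1-\eta)s\rfloor,\qquad m=\Big\lceil\frac n{(1-\tau)B}\Big\rceil,\qquad d=mB,\qquad V=(2\pi eu_\alpha)^{m/2}.$$
Then $m,B\to\infty$ and $(d-n)/d\to\tau$. Take $N$, $H$ and $c_1$ from Lemma 3.6 with $\Omega=v_\alpha\Pi_H+\nu_\alpha\Pi_N$. Define
$$\ell=\frac1{4\pi e\sqrt{u_\alpha}},\qquad r^2=\frac{c_1\ell^2d}4,\qquad c_2=\frac{\pi^2\alpha r^2}d.$$
The number $c_2$ is a positive constant. Draw independent Haar-random lattices $\Lambda_b\subset\mathbb R^m$ of covolume $V$, and let $\Gamma$ be their product.

*Step 1: the dual lattices.* Let $\omega=1/(16\pi^2\nu_\alpha)$ and $\varsigma^2=(1+\eta)\omega/\{(1-\eta)^4\tau\}$. Call $\Lambda_b$ good if both of the following hold:

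- every non-zero vector of $\Lambda_b^*$ has length at least $\ell\sqrt m$;
- $\mathrm{Vor}(\Lambda_b^*)$ has $N(0,\varsigma^2I_m)$-measure at least $1/2$.

By (F1) and (F5), the expected number of non-zero dual vectors shorter than $\ell\sqrt m$ is at most $V(2\pi e\ell^2)^{m/2}=2^{-m}$.

If $x\notin\mathrm{Vor}(\Lambda_b^*)$, then some non-zero dual vector lies within distance $\|x\|$ of $x$. Hence the expected Gaussian measure of the complement of the cell is at most
$$\Pr\{\chi_m^2>(1+\eta)m\}+\{4\pi^2e^2u_\alpha\varsigma^2(1+\eta)\}^{m/2}.$$
The expression in the last braces is below one by (5). So, for large $n$, each lattice is good with probability at least $1/2$.

*Step 2: a crude density bound.* Let $f$ be the density of $N(0,\Omega)$, with marginals $f_S$. Put
$$T=\{x:\ f_S(x_S)\le e^{c_2d}V^{-|S|}\ \text{ for all }S\}.$$
Since $\log\det\Omega=d\log u_\alpha+o(d)$, Lemma 3.6(ii) gives, uniformly in $S$,
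$$\log f_S(x_S)\le-|S|\log V+\tfrac12\big(m|S|-x_S^T\Omega_S^{-1}x_S\big)+o(d).$$
Under $f$, the quadratic form is $\chi^2_{m|S|}$. Therefore $\int_{T^c}f\le2^Be^{-c_2^2d/4}\le e^{-cd}$.

Let $f_1=f\mathbf 1_T$. Its image on $\mathbb R^d/\Gamma$ has density $g(t)=V^B\sum_{a\in\Gamma}f_1(t+a)$ with respect to $U$, and
$$\|g\|_{L^2(U)}^2=V^B\sum_{a\in\Gamma}\int f_1(x)f_1(x+a)\,dx.$$
Group the terms according to $S=\{b:a_b=0\}$, and apply (F5) in each remaining block. This gives
$$\mathrm E\|g\|_{L^2(U)}^2=\sum_SV^{|S|}\int\{(f_1)_S\}^2\le2^Be^{c_2d},$$
because the marginal $(f_1)_S$ has integral at most one and is bounded by $e^{c_2d}V^{-|S|}$.

All the lattices are good with probability at least $2^{-B}$. We may therefore fix good lattices for which
$$\|g\|_{L^2(U)}\le2^Be^{c_2d/2}.\tag{6}$$

*Step 3: exact zeros.* Apply Lemma 3.4 with variance $\nu_\alpha$ and $K_b=(1-\eta)\tau\,\mathrm{Vor}(\Lambda_b^*)$. We can take $r_b=(1-\eta)\tau\ell\sqrt m/2$. By Lemma 3.6(i), $\mathrm{Cov}(\xi_b)\preceq(1+\eta)\tau\omega I_m$. Anderson's inequality and the choice of $\varsigma$ then give $q_b\ge1/2$. Thus the resulting density $W$ satisfies
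$$\mathrm{KL}(W\|N(0,\nu_\alpha\Pi_N))\le CB/m=o(B).\tag{7}$$

We claim that
$$\widehat W(\Pi_Nk)=0\qquad\text{for }k\in\Gamma^*,\ 0<\|k\|\le2r.\tag{8}$$
Such a vector $k$ has at most $4r^2/(\ell^2m)=c_1B$ non-zero blocks. If $\widehat W(\Pi_Nk)\ne0$, then $(\Pi_Nk)_b\in2K_b$ for every $b$. By the definition of the Voronoi cell,
$$\|\Pi_Nk\|^2=\sum_b\langle(\Pi_Nk)_b,k_b\rangle<(1-\eta)\tau\|k\|^2.$$
This contradicts Lemma 3.6(i), and (8) follows.

*Step 4: uniformity on the torus.* Let $h$ be the density of $N(0,v_\alpha\Pi_H)\otimes W$, and let $\mu$ be its image on $\mathbb R^d/\Gamma$. By (8), $\mu$ has the zeros required in Lemma 3.5.

Let $A=T\cap\{h\le e^{c_2d}f\}$. Markov's inequality and Step 2 give $\int_{A^c}f\le e^{-cd}$. By (7) and (F2), $\int_{A^c}h\to0$. Let $\mu_1$ be the image of $h\mathbf 1_A$. Its density is at most $e^{c_2d}g$, so (6) allows $M=2^Be^{3c_2d/2}$. Lemma 3.5 now yields
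$$\Delta_n:=\mathrm{TV}(\mu*N(0,\alpha I_d),U)\le2^Be^{-c_2d/2}+o(1)\to0.\tag{9}$$

*Step 5: the signal imitates noise.* Take independent vectors
$$\theta\sim N(0,\delta\Pi_H),\qquad\varepsilon\sim N(0,\Pi_H),\qquad\zeta\sim W*N(0,\alpha\Pi_N).$$
Put $z=\theta+\zeta$, $t=z\bmod\Gamma$ and $y=\theta+\varepsilon$. Then $y\sim N(0,(1+\delta)\Pi_H)$.

Given $y$, the vector $\theta$ has law $N(vy,v\Pi_H)$. So the law of $t$ given $y$ is a translate of $\mu*N(0,\alpha I_d)$. By (9), both this conditional law and the law of $t$ are within $\Delta_n$ of $U$. The joint law of $(y,t)$ is therefore within $2\Delta_n$ of the product of its marginals. Equivalently,
$$\mathrm E_t\,\mathrm{TV}\big(\mathrm{Law}(y\mid t),\,N(0,(1+\delta)\Pi_H)\big)\le2\Delta_n.\tag{10}$$
Given $t$, we have $z\in\Gamma+t$ and $y=\Pi_Hz+\varepsilon$, and $\varepsilon$ is still standard Gaussian and independent of $z$.

*Step 6: sparsity.* Call block $b$ long if $\|z_b\|^2>(1+\eta)^2wm$, and let $L$ be the number of long blocks. Let $Q=N(0,\delta\Pi_H+\nu\Pi_N)$. By (7) and data processing, $\mathrm{KL}(\mathrm{Law}(z)\|Q)=o(B)$.

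If $|S|\le c_1B$, then under $Q$ the covariance of $z_S$ is at most $(1+\eta)wI$, by Lemma 3.6(i). All blocks of $S$ are then long with $Q$-probability at most $e^{-cm|S|}$. For larger $S$, apply this to a subset of size $\lfloor c_1B\rfloor$. We obtain a bound $e^{-2c_3m|S|}$ for every $S$, with a constant $c_3>0$. Expanding the product over blocks gives
$$\mathrm E_Qe^{c_3mL}\le\mathrm E_Q\prod_b\big(1+e^{c_3m}\mathbf 1\{b\text{ is long}\}\big)\le(1+e^{-c_3m})^B=e^{o(B)}.$$
By (F2), $\mathrm E(mL)=o(B)$. Hence
$$\Pr(mL>\eta s)\to0.\tag{11}$$

*Step 7: the design.* Let $\mathcal D_b(t)$ be the set of points of $\Lambda_b+t_b$ with squared length at most $(1+\eta)^2wm$. For uniform $t$, (F1) and (5) give
$$\mathrm E\sum_b|\mathcal D_b(t)|\le B\Big\{\frac{(1+\eta)^2w}{u_\alpha}\Big\}^{m/2}\le s(p/s)^{1-c}=o(p).$$
The actual law of $t$ is within $\Delta_n$ of uniform. Together with (10) and (11), this shows that we can fix $t$ such that

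- $\sum_b|\mathcal D_b(t)|\le p/2$;
- $\Pr(mL>\eta s\mid t)\to0$;
- the total variation distance inside (10) tends to zero.

Take as columns the projections onto $H$ of the vectors in the sets $\mathcal D_b(t)$ and of the $d\le p/2$ coordinate vectors. In $\Pi_Hz$, a block that is not long uses one column, and a long block uses $m$ columns. Thus $\Pi_Hz=X\beta$ with $\|\beta\|_0\le B+mL$.

Let $\pi$ be the law of $\beta$ given $t$ and given $mL\le\eta s$. It is supported on $s$-sparse vectors, and the last conditioning changes the law of $y$ by $o(1)$. Finally, discard zero columns, normalize the others, and add arbitrary columns until there are $p$. □

To state the main result, let
$$R_1=\tfrac12\log(1+e^2/4)\approx0.5232,$$
and let $R_0\approx1.2748$ be the root above $1/2$ of $2R-\log(2R)=3-\log4$. Define
$$\lambda(R)=\begin{cases}e^{2R},&R>R_0,\\ e^{2R}-e^2/4,&R_1<R\le R_0.\end{cases}$$

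**Theorem 3.8.** *Suppose that Assumption 3.1 holds with $R>R_1$.*

*(i) For every $\lambda\in(1,\lambda(R))$, there are designs $X$ and priors $\pi$ on $s$-sparse vectors such that $\mathrm{TV}(P_{X,\pi},N(0,\lambda I_n))\to0$.*

*(ii) The worst-case risk satisfies*
$$\Big(\frac{\lambda(R)-1}{\lambda(R)+1}\Big)^2\le\liminf\mathcal R^*(n,p,s)\le\limsup\mathcal R^*(n,p,s)\le\tanh^2R.$$

*(iii) If $R>R_0$, then $\mathcal R^*(n,p,s)\to\tanh^2R$, and the estimator (2) attains this limit.*

*Proof.* Adding independent Gaussian noise to both models and rescaling reduces the ratio $\lambda$. So it suffices to prove (i) for $\lambda$ close to $\lambda(R)$. Put $\delta=\lambda-1$.

If $R>R_0$, write $\lambda=e^{2R'}$ with $R_0<R'<R$. Take $\nu=\delta$ and $\tau=1/(2R')$. Then
$$\frac{\tau\nu}u=\frac{e^{2R'-1}}{2R'}>\frac{e^2}4,\qquad\log\frac wu=2(1-\tau)R',$$
so (4) holds.

If $R_1<R\le R_0$, choose $b>e^2/4$ with $\lambda+b<e^{2R}$, and take $\nu=bv/\tau$. As $\tau\to0$, we have $u\to v$, $\tau\nu/u\to b$ and $w/u\to\lambda+b$. Hence $\nu\ge\delta$ and (4) hold for a small fixed $\tau$.

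In both cases Proposition 3.7 gives (i). Part (ii) follows from Lemma 3.3 and Proposition 3.2. Part (iii) follows because $(e^{2R}-1)/(e^{2R}+1)=\tanh R$. □

Exact collinearity is not the cause of this impossibility. For a fixed prior, $P_{X,\pi}$ is continuous in $X$ in total variation. The designs can therefore be perturbed so that every $n$ columns are linearly independent, which makes $\beta$ identifiable.

The theorem also settles the worst-case length of confidence intervals for $R>R_0$. By Proposition 3.2, the interval $[(1-\epsilon)D_n,(1+\epsilon)e^{2R}D_n]$ has coverage tending to one on every design. Conversely, take a design from part (i), and an interval with uniform coverage $1-\alpha$. Under pure noise of variance $\lambda$, the interval contains both $1$ and $\lambda$ with probability at least $1-2\alpha-o(1)$.

Since no growth rate was imposed on $p/n$, the result extends to fixed ratios.

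**Corollary 3.9.** *Let $R>R_0$ and $\epsilon>0$. There is $\rho_0>0$ with the following property. For each fixed $\rho\in(0,\rho_0)$, put $s=\lfloor\rho n\rfloor$ and $p=\lfloor\rho e^{R/\rho}n\rfloor$. Then*
$$\limsup_{n\to\infty}|\mathcal R^*(n,p,s)-\tanh^2R|\le\epsilon.$$

*Proof.* Otherwise there are $\rho_j\to0$ and, for each $j$, arbitrarily large $n$ at which the difference exceeds $\epsilon$. Choosing $n_j$ large enough produces a sequence that satisfies Assumption 3.1 and contradicts Theorem 3.8(iii). □

So far the designs were built for the purpose. Lemma 3.4 also applies to a given design, provided that its row space stays away from sparse vectors.

**Proposition 3.10.** *Let $X\in\mathbb R^{n\times d}$ have rank $n$, and let $N=\ker X$. Suppose that, for some $a\in(0,1/2]$,*
$$\|\Pi_Nk\|^2\ge a\|k\|^2\qquad\text{whenever }\|k\|_0\le ad.\tag{12}$$
*Put $L=\log(e/a)$,*
$$V=2+\frac Ld\Big\{2\|X\|^2\,\mathrm{tr}\,(XX^T)^{-1}+\frac{d-n}{a^2}\Big\},\qquad c_*=\frac1{8\pi\sqrt V}.$$
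*Then $\mathcal R(X,s)\ge c_*/18$ for all $s\ge(1-c_*)d$.*

*Proof.* Apply Lemma 3.4 with $m=1$, $K_b=(-a/2,a/2)$, $\eta=1/2$ and $\omega=a^2/(64L)$. Then $\nu=4L/(\pi^2a^2)$ and $1-q_b\le2e^{-2L}\le a^2/2$. Thus $J\le16\omega d$, and $W$ has second moment at most $L(d-n)/a^2+d$.

Let $H=N^\perp$, $\sigma_0^2=2L\|X\|^2$ and $\Sigma_0=\sigma_0^2(X^TX)^+$, where $+$ denotes the pseudoinverse. Then $\Sigma_0\succeq2L\Pi_H$. Let $h$ and $h_1$ be the densities of $N(0,\Sigma_0)\otimes W$ and $N(0,\Sigma_0/2)\otimes W$. Each has the form $|\widehat\Psi|^2$ with $\Psi$ continuous and of Gaussian decay. Parseval's identity on $\mathbb R^d/\mathbb Z^d$ therefore justifies the Poisson summations below at every point.

Suppose that $k\in\mathbb Z^d\setminus\{0\}$ and $\widehat W(\Pi_Nk)\ne0$. Then $\|\Pi_Nk\|_\infty<a$, and
$$\|\Pi_Nk\|^2=\langle k,\Pi_Nk\rangle<a\|k\|_1\le a\|k\|^2.$$
Hence $\|\Pi_Hk\|^2\ge\|k\|^2/2$, and (12) forces $\|k\|^2>ad$. Since $0\le\widehat h\le\widehat h_1$,
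$$\sum_{k\ne0}\widehat h(k)\le\sum_{k\ne0}\widehat h_1(k)\le\sum_{\|k\|^2>ad}e^{-\pi^2L\|k\|^2}\le e^{-\pi^2Lad/2}\Big(\sum_{j\in\mathbb Z}e^{-\pi^2Lj^2/2}\Big)^d\le1.\tag{13}$$
The last step uses that the sum over $j$ is at most $1+a$.

Define a prior on $\mathbb Z^d$ by $\pi_0(z)=h(z)/Z$. Poisson summation and (13) give $1\le Z\le2$. Let $P_0$ be the law of $y$ under this prior with noise variance $\sigma_0^2$, and let $P_1=N(0,2\sigma_0^2I_n)$. Completing the square and using (13), we get
$$\frac{dP_0}{dP_1}(y)=\frac1Z\sum_{z\in\mathbb Z^d}h_1\big(z-\tfrac12X^+y\big)\le2.\tag{14}$$

It remains to count zero coordinates. Put $V_j=1+\int x_j^2h$, so that $d^{-1}\sum_jV_j\le V$. Because $\widehat h\ge0$,
$$\pi_0(z_j=0)=\frac1Z\int_{-1/2}^{1/2}\sum_{k\in\mathbb Z^d}\widehat h(k+xe_j)\,dx\ge\frac12\int_{-1/2}^{1/2}(1-2\pi^2x^2V_j)_+\,dx\ge\frac1{4\pi\sqrt{V_j}}.$$
By Jensen's inequality, the expected number of zeros is at least $2c_*d$. So there are at least $c_*d$ zeros with probability at least $c_*$.

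Condition the prior on this event, and call the resulting law $P_0'$. By (14), $P_1\ge(c_*/2)P_0'$, so $1-\mathrm{TV}(P_0',P_1)\ge c_*/2$. After rescaling by $\sigma_0$, Lemma 3.3 with $\lambda=2$ completes the proof. □

**Theorem 3.11.** *Let the rows of $X$, before column normalization, be independent $N(0,\Sigma)$ vectors. Suppose that the eigenvalues of $\Sigma$ lie in $[1/K,K]$ and that $p/n\to\gamma>1$. There is $\kappa=\kappa(K,\gamma)>0$ such that, with probability tending to one,*
$$\mathcal R(X,s)\ge\kappa/6\qquad\text{for all }s\ge(1-\kappa)n.$$

*Proof.* Let $\kappa<\gamma-1$ be small. Keep the first $d=\lceil(1+\kappa)n\rceil$ columns and write them as $X_d=Z\Sigma_d^{1/2}$, with $Z$ standard Gaussian. Put $q=d-n$ and $a=\kappa^{5/4}$. All bounds below hold with probability tending to one.

By (F7), $\|X_d\|^2\le9Kd$. Each diagonal element of $(ZZ^T)^{-1}$ is the reciprocal of a $\chi^2_{q+1}$ variable. A union bound gives $\mathrm{tr}(X_dX_d^T)^{-1}\le2Kn/q$.

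We next verify (12). With $N=\ker X_d$,
$$\|\Pi_Nk\|\ge K^{-1/2}\|\Pi_{\ker Z}\Sigma_d^{-1/2}k\|.$$
The space $\ker Z$ has the law of the row space of a $q\times d$ standard Gaussian matrix $G$. The projection of a vector $x$ on that row space has length at least $\|Gx\|/\|G\|$, and $\|G\|\le3\sqrt d$.

For a fixed support of size $\lfloor ad\rfloor\le q/16$, the vectors $\Sigma_d^{-1/2}k$ form a fixed subspace. By (F7), $\|Gx\|\ge\sqrt q\,\|x\|/2$ on this subspace, except with probability $e^{-q/32}$. For small $\kappa$, there are at most $(e/a)^{ad}\le e^{q/64}$ supports. Hence, for all $k$ with $\|k\|_0\le ad$,
$$\|\Pi_Nk\|^2\ge\frac q{36K^2d}\|k\|^2\ge a\|k\|^2.$$

Proposition 3.10 applies with $V\le C_K\kappa^{-3/2}\log(1/\kappa)$. For small $\kappa$, this gives $c_*\ge3\kappa$, and therefore $(1-c_*)d\le(1-\kappa)n$. □

Theorem 3.11 does not conflict with [3]. There, $\beta$ is fixed before the design is drawn. Here, the guarantee must hold for every sparse $\beta$ on the design that was observed.

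## 4. Numerical illustration

The least favorable designs are obtained by an existence argument, so we report limiting values and no simulations. Table 1 evaluates Theorem 3.8. Its last row is the supremum of the shares of variance that a sparse signal can explain while remaining indistinguishable from pure noise.

TABLE 1. Exact worst-case limits.

| $R$ | 1.3 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| Critical variance ratio $e^{2R}$ | 13.5 | 20.1 | 54.6 | 403.4 |
| Minimax risk $\tanh^2R$ | 0.743 | 0.819 | 0.929 | 0.990 |
| Hidden share $1-e^{-2R}$ | 0.926 | 0.950 | 0.982 | 0.998 |

## 5. Conclusion

We determined the minimax risk of variance estimation on the worst fixed design when $s\log(p/s)/n\to R>R_0$. It equals $\tanh^2R$, however slowly $p/n$ grows. The best-subset residuals may lose a factor $e^{2R}$, and on some designs no procedure can tell whether they have. This applies in particular to the NAEN and to the other estimators based on penalized optimal values. We also showed that consistency conditional on a Gaussian design fails at a sparsity ratio strictly below one.

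Two questions remain open here. The threshold $R_0$ comes from confining a Fourier transform to Voronoi cells, and we do not know the exact limit below it. The constant $\kappa$ in Theorem 3.11 is small, and we do not know the exact consistency threshold for Gaussian designs.

## REFERENCES

[1] L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov, Adaptive robust estimation in sparse vector model, *Ann. Stat.*, **49** (2021), 1347-1377.

[2] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces, Vol. I*, North-Holland, 2001, 317-366.

[3] L. H. Dicker, Variance estimation in high-dimensional linear models, *Biometrika*, **101** (2014), 269-284.

[4] J. Fan, S. Guo and N. Hao, Variance estimation using refitted cross-validation in ultrahigh dimensional regression, *J. R. Stat. Soc. Ser. B*, **74** (2012), 37-65.

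[5] L. Gross, Logarithmic Sobolev inequalities, *Amer. J. Math.*, **97** (1975), 1061-1083.

[6] A. Gupte, N. Vafa and V. Vaikuntanathan, Sparse linear regression and lattice problems, in *Theory of Cryptography (TCC)*, 2024.

[7] T. S. Han and S. Verdú, Approximation theory of output statistics, *IEEE Trans. Inform. Theory*, **39** (1993), 752-772.

[8] A. Joseph and A. R. Barron, Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity, *IEEE Trans. Inform. Theory*, **58** (2012), 2541-2557.

[9] S. Kotekal and C. Gao, Optimal estimation of the null distribution in large-scale inference, arXiv:2401.06350.

[10] C. Ling, L. Luzzi, J.-C. Belfiore and D. Stehlé, Semantically secure lattice codes for the Gaussian wiretap channel, *IEEE Trans. Inform. Theory*, **60** (2014), 6399-6416.

[11] B. Matei and Y. Meyer, Simple quasicrystals are sets of stable sampling, *Complex Var. Elliptic Equ.*, **55** (2010), 947-964.

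[12] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[13] D. Micciancio and O. Regev, Worst-case to average-case reductions based on Gaussian measures, *SIAM J. Comput.*, **37** (2007), 267-302.

[14] G. Poltyrev, On coding without restrictions for the AWGN channel, *IEEE Trans. Inform. Theory*, **40** (1994), 409-417.

[15] G. Reeves, J. Xu and I. Zadik, The all-or-nothing phenomenon in sparse linear regression, *Math. Stat. Learn.*, **3** (2020), 259-313.

[16] O. Regev, On lattices, learning with errors, random linear codes, and cryptography, *J. ACM*, **56** (2009), Art. 34.

[17] T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.*, **48** (2014), 139-145.

[18] C. L. Siegel, A mean value theorem in geometry of numbers, *Ann. of Math.*, **46** (1945), 340-347.

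[19] T. Sun and C.-H. Zhang, Scaled sparse linear regression, *Biometrika*, **99** (2012), 879-898.

[20] N. Verzelen, Minimax risks for sparse regressions: Ultra-high dimensional phenomenons, *Electron. J. Statist.*, **6** (2012), 38-90.

[21] N. Verzelen and E. Gassiat, Adaptive estimation of high-dimensional signal-to-noise ratios, *Bernoulli*, **24** (2018), 3683-3710.

[22] X. Wang, L. Kong, X. Zhuang and L. Wang, Variance estimation in high-dimensional linear regression via adaptive elastic-net, *J. Ind. Manag. Optim.*, doi:10.3934/jimo.2023094.

[23] M. H. Yassaee, M. R. Aref and A. Gohari, Achievability proof via output statistics of random binning, *IEEE Trans. Inform. Theory*, **60** (2014), 6760-6786.

[24] G. Yu and J. Bien, Estimating the error variance in a high-dimensional linear model, *Biometrika*, **106** (2019), 533-546.
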